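# Lost in the List: Where Influence Functions Rank the Most Influential Point in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions are commonly used to retrieve the few training points that matter most for a prediction. Zou et al. (2025) showed that in high dimensions they shrink the true leave-one-out influence by a factor $1-H_{ii}$, and proposed a correction called Newfluence. Yet in their experiments the uncorrected ranking has Kendall correlation at least $0.88$ with the true one. Does the shrinkage matter for retrieval?

We answer this question for regularized logistic regression with Gaussian features and $n\asymp p$. The Kendall correlation is asymptotically at least $1/2$, but for every fixed regularization strength the two top-$k$ lists become disjoint. With $p>n$ and weak regularization, the influence function puts the most influential point in position $n^{1/2+o(1)}$, and its own first choice has true rank $n^{1-o(1)}$. We determine both exponents throughout the transition between these regimes. They are not monotone, and the worst possible position of the most influential point is exactly $n^{4-2\sqrt3+o(1)}$. Newfluence, in contrast, returns the first $n^{1/4-\epsilon}$ points in the correct order.

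## 1. Introduction

### 1.1 Background and literature review

Data attribution explains a prediction by pointing to training examples. The true influence $\mathcal I^{\rm True}_i$ of the $i$-th example is the change in test loss caused by retraining without it. The influence function (IF) of Koh and Liang (2017) is a first-order substitute $\mathcal I_i^{\rm IF}$ that avoids retraining. When the number of parameters $p$ is proportional to the sample size $n$, Zou et al. (2025) proved that
$$\mathcal I_i^{\rm IF}\approx(1-H_{ii})\,\mathcal I_i^{\rm True},$$
where $H_{ii}$ is the leverage. They also showed that their one-step Newton estimate, Newfluence, is consistent. Such steps go back to Pregibon (1981); see also Rahnama Rad and Maleki (2020).

Zou et al. suggest that an important point could be overlooked because its factor $1-H_{ii}$ is small. Their theorem does not decide whether this happens. A common factor changes no ranking, and the top of a list depends on the joint extremes of leverage and influence. We therefore ask:

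$\mathcal Q_1$: How far down the IF list is the most influential point, and how influential is the point that the IF puts first?

$\mathcal Q_2$: Would a rank correlation reveal a failure of this kind, and does Newfluence avoid it?

To our knowledge, these ranks have not been determined before. Hu et al. (2024) construct linear regression examples in which leverage makes the IF choose the wrong point. Rubinstein and Hopkins (2025a,b) study the size of the errors of the IF and of its corrections. Tong et al. (2026) show that TRAK separates influences of different orders of magnitude; the points competing here differ by factors $n^{o(1)}$. Cui (2026) finds the limiting empirical distribution of leave-one-out parameter changes, which does not describe extremes. Konrad and Kuschnig (2025) apply extreme value theory to the size of the largest influence.

Our starting point is the leave-one-out method of El Karoui et al. (2013), El Karoui (2018) and Sur and Candès (2019). The relation we use between leverages and a single trace parameter is also known (Bellec, 2025). We prove a version of these approximations that resolves events of probability $1/n$, and then locate the extremes.

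### 1.2 Notations

Constants $c,C>0$ do not depend on $n$ and may change between lines, and $\asymp$ means equality up to such factors. Unmarked norms are Euclidean or operator norms. We put $\sigma(u)=1/(1+e^{-u})$ and $L=\sqrt{2\log n}$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. Limits of random variables are in probability, and "w.h.p." means with probability tending to one.

We write $X\prec Y$, or $X=O_\prec(Y)$, if for all $\epsilon,D>0$ we have $\mathbb P(\|X\|>n^\epsilon Y)\le n^{-D}$ for large $n$, uniformly in any indices. Such bounds survive union bounds over polynomially many indices.

## 2. Theoretical results

### 2.1 Influence rankings for high dimensional logistic R-ERM

Let $(y_i,\mathbf x_i)\in\{\pm1\}\times\mathbb R^p$, $0\le i\le n$, be i.i.d., where index $0$ is the test point. Put $\mathbf v_i=y_i\mathbf x_i$ and $\ell(u)=\log(1+e^{-u})$. The regularized empirical risk minimizer (R-ERM) $\hat{\boldsymbol\beta}$ minimizes
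$$\mathcal L(\boldsymbol\beta)=\sum_{j=1}^n\ell(\mathbf v_j^\top\boldsymbol\beta)+\lambda r(\boldsymbol\beta),$$
and $\hat{\boldsymbol\beta}_{/i}$ is the minimizer without the $i$-th term. Define
$$g_i=\sigma(-\mathbf v_i^\top\hat{\boldsymbol\beta}),\qquad \mathbf G=\nabla^2\mathcal L(\hat{\boldsymbol\beta}),\qquad H_{ii}=g_i(1-g_i)\mathbf v_i^\top\mathbf G^{-1}\mathbf v_i .$$
The three influences are
$$\mathcal I_i^{\rm True}=\ell(\mathbf v_0^\top\hat{\boldsymbol\beta}_{/i})-\ell(\mathbf v_0^\top\hat{\boldsymbol\beta}),\qquad \mathcal I_i^{\rm IF}=g_0g_i\mathbf v_0^\top\mathbf G^{-1}\mathbf v_i,$$
$$\mathcal I_i^{\rm New}=\ell\Big(\mathbf v_0^\top\hat{\boldsymbol\beta}-\frac{g_i\mathbf v_0^\top\mathbf G^{-1}\mathbf v_i}{1-H_{ii}}\Big)-\ell(\mathbf v_0^\top\hat{\boldsymbol\beta}).$$
Set $\mathrm{rank}^{\rm IF}(i)=\#\{j:\mathcal I^{\rm IF}_j\ge\mathcal I^{\rm IF}_i\}$, and define $\mathrm{rank}^{\rm True}$ likewise. Let $i^*$ maximize $\mathcal I^{\rm True}_i$ and let $j^*$ maximize $\mathcal I^{\rm IF}_j$.

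With $\boldsymbol\Sigma$ the feature covariance, our answers are expressed through
$$\hat\alpha=\operatorname{tr}(\boldsymbol\Sigma\mathbf G^{-1}),\qquad \hat s=\|\boldsymbol\Sigma^{1/2}\hat{\boldsymbol\beta}\|,\qquad \hat\theta=\frac{\hat s\sqrt{2\log n}}{\hat\alpha}.$$
Including a point in training raises its margin by at most about $\hat\alpha$. The worst leave-one-out margin is about $-\hat s\sqrt{2\log n}$. Thus $\hat\theta$ compares the worst mistake with the model's ability to absorb it.

### 2.2 Our main theoretical contributions

Throughout, $n/p\to\gamma_0\in(0,\infty)$ and the following assumptions hold.

**Assumption A1.** $r(\boldsymbol\beta)=\sum_k r_k(\beta_k)$, where $r_k(0)=r_k'(0)=0$, $c\le r_k''\le C$, and $r_k''$ is $C$-Lipschitz.

**Assumption A2.** The deterministic sequence $\lambda=\lambda_n$ satisfies $n^{-o(1)}\le\lambda\le C$. Moreover, either $\gamma_0<1$ or $\lambda\ge c$.

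**Assumption B1.** $\mathbf x_i\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, and the eigenvalues of $\boldsymbol\Sigma$ lie in $[c/p,C/p]$.

**Assumption B2.** $\mathbb P(y_i=1\mid\mathbf x_i)=\sigma(\mathbf x_i^\top\boldsymbol\beta^*)$, with $\kappa:=\|\boldsymbol\Sigma^{1/2}\boldsymbol\beta^*\|\le C$.

Define two continuous functions on $[0,\infty]$, both zero at $\infty$:
$$\rho_1(\theta)=\begin{cases}\dfrac{(\sqrt2\,\theta-1)^2}{1+(\sqrt2\,\theta-1)^2},&\theta\le\sqrt2,\\[3mm] \dfrac{2\theta^2-3}{\theta^2(\theta^2-1)},&\theta\ge\sqrt2,\end{cases}\qquad
\rho_2(\theta)=\begin{cases}1-2\theta\sqrt{1-\theta^2},&\theta\le1,\\ 1-2\theta^{-2}\sqrt{\theta^2-1},&1\le\theta\le\sqrt2,\\ 0,&\theta\ge\sqrt2.\end{cases}$$

**Theorem 2.1.** If $\hat\theta\to\theta\in[0,\infty]$, then:

1. $H_{i^*i^*}\to1$ when $\theta\le\sqrt2$, and $H_{i^*i^*}\to1/(\theta^2-1)$ when $\theta\ge\sqrt2$.
2. $\mathrm{rank}^{\rm IF}(i^*)=n^{\rho_1(\theta)+o_P(1)}$.
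3. $\mathrm{rank}^{\rm True}(j^*)=n^{\rho_2(\theta)+o_P(1)}$ and $\mathcal I^{\rm True}_{j^*}/\mathcal I^{\rm True}_{i^*}\to1-\rho_2(\theta)$.

**Corollary 2.2.** W.h.p., $\hat\theta\asymp\lambda\log(2+1/\lambda)\sqrt{\log n}$. Furthermore:

1. If $\gamma_0<1$ and $\lambda\le1/\log n$, then
$$\mathrm{rank}^{\rm IF}(i^*)=n^{1/2+o_P(1)},\qquad \mathrm{rank}^{\rm True}(j^*)=n^{1-o_P(1)},\qquad \mathcal I^{\rm True}_{j^*}/\mathcal I^{\rm True}_{i^*}\to0 .$$
2. For every sequence $\lambda$ allowed by A2, $\mathrm{rank}^{\rm IF}(i^*)\le n^{4-2\sqrt3+o_P(1)}$.
3. If $\gamma_0<1$, every $\theta\in[0,\infty]$ arises from some such sequence. In particular, the exponent $4-2\sqrt3\approx0.536$ is attained.

A fixed $\lambda$ gives $\theta=\infty$, where both exponents vanish. The ranks still diverge, on a finer scale.

**Theorem 2.3.** If $\lambda\asymp1$, then
$$\frac{\log \mathrm{rank}^{\rm IF}(i^*)}{\log\log n}=\frac{\hat\alpha-\log(1+\hat\alpha)}{\hat s^2}+o_P(1),$$
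$$\frac{\log \mathrm{rank}^{\rm True}(j^*)}{\log\log n}=\frac{\log(1+\hat\alpha)-\hat\alpha/(1+\hat\alpha)}{\hat s^2}+o_P(1).$$
Both right-hand sides are bounded away from zero w.h.p. For every fixed $k$, the top-$k$ sets of $\mathcal I^{\rm IF}$ and $\mathcal I^{\rm True}$ are disjoint w.h.p.

To answer $\mathcal Q_2$ we need a scalar model. Let $\mathbf e_1$ be a unit vector with $\boldsymbol\Sigma^{1/2}\boldsymbol\beta^*=\kappa\mathbf e_1$. Let $\alpha,\mu,\nu$ be medians of
$$\hat\alpha,\qquad \hat\mu=\mathbf e_1^\top\boldsymbol\Sigma^{1/2}\hat{\boldsymbol\beta},\qquad \hat\nu=(\hat s^2-\hat\mu^2)^{1/2}.$$
Put $U=-\mu\Xi-\nu Z'$, where $\Xi$ has density $2\sigma(\kappa t)\phi(t)$ and $Z'$ is an independent standard normal. Define $a:\mathbb R\to(0,1)$, $h$ and $b$ by
$$\alpha a(u)+\log\frac{a(u)}{1-a(u)}=u,\qquad h=\frac{\alpha a(1-a)}{1+\alpha a(1-a)},\qquad b=(1-h)a. \tag{1}$$

**Theorem 2.4.** Let $\tau$ be Kendall's correlation between $\mathcal I^{\rm IF}$ and $\mathcal I^{\rm True}$, and let $\mathrm{df}=\sum_iH_{ii}$.

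1. With $U'$ an independent copy of $U$,
$$\tau=1-\frac2\pi\,\mathbb E\left|\arctan\frac{a(U)}{a(U')}-\arctan\frac{b(U)}{b(U')}\right|+o_P(1).$$
Moreover, $\tau\ge\max\{1/2,\,1-\mathrm{df}/n\}-o_P(1)$.
2. For every $\epsilon\in(0,1/4)$, w.h.p. the rankings by $\mathcal I^{\rm New}$ and $\mathcal I^{\rm True}$ agree in each of their first $\lfloor n^{1/4-\epsilon}\rfloor$ positions.

The proofs are in Appendices A and B.

**Remark 2.5.** The mechanism suggested by Zou et al., a vanishing $1-H_{ii}$, operates at the most influential point exactly when $\theta\le\sqrt2$. For fixed $\lambda$ its leverage tends to zero instead. The IF then estimates its influence consistently and still misplaces it.

**Remark 2.6.** One may shortlist with the IF and rescore only the shortlist. Theorem 2.1 gives the length needed to retain $i^*$. The exponent depends on $\boldsymbol\Sigma,\boldsymbol\beta^*,r,\lambda,\gamma_0$ only through $\theta$. It starts at $1/2$, vanishes at $\theta^2=1/2$, peaks at $\theta^2=(3+\sqrt3)/2$, and then decays. More regularization can therefore make retrieval polynomially worse.

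## 3. The Numerical Experiments Revisited

We report no new simulations. Zou et al. take $n/p=1/2$. For $\lambda=10$ they find $\tau=1.00$ and $\mathrm{df}/n=0.046$, where the bound in Theorem 2.4 is about $0.95$.

For $\lambda=0.01$ they find $\tau=0.88$ at all three sample sizes. The following check is informal and is not used in any proof. Taking $r=\|\boldsymbol\beta\|^2/2$, their reported df suggests $\hat\alpha\approx131$, and the first-order conditions then suggest $\hat s\approx3$. A coarse quadrature of the formula in Theorem 2.4 gives about $0.88$. The same values give $\hat\theta\approx0.08$, which is near the weakly regularized end of Theorem 2.1.

Our extreme value approximations are expansions in $\log n$ and $\log\log n$. They should not be read as numerical predictions of ranks at $n=1000$, especially for large $\lambda$.

## 4. Concluding Remarks

A high rank correlation does not show that an attribution method finds the most influential examples. In the model studied here, the IF orders at least about three quarters of all pairs correctly, while its first choice can carry a vanishing fraction of the largest influence. The leverage correction restores the top of the list exactly.

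We have not treated $\lambda\to0$ with $\gamma_0\ge1$, a range that contains the separability threshold. Other losses, and test points that depend on the training set, also remain open.

## References

- Bellec, P. C. (2025). Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference. Preprint.
- Cui, H. (2026). Influence diagnostics in high-dimensional M-estimation: precise asymptotics. arXiv:2607.09250.
- El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Relat. Fields*.
- El Karoui, N., Bean, D., Bickel, P., Lim, C., Yu, B. (2013). On robust regression with high-dimensional predictors. *PNAS*.
- Hu, Y., Hu, P., Zhao, H., Ma, J. (2024). Most influential subset selection: challenges, promises, and beyond. *NeurIPS*.
- Koh, P. W., Liang, P. (2017). Understanding black-box predictions via influence functions. *ICML*.
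- Konrad, L. D., Kuschnig, N. (2025). Testing most influential sets. arXiv:2510.20372.
- Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. AMS.
- Pregibon, D. (1981). Logistic regression diagnostics. *Ann. Statist.*
- Rahnama Rad, K., Maleki, A. (2020). A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *JRSS B*.
- Rubinstein, I., Hopkins, S. B. (2025a). Rescaled influence functions: accurate data attribution in high dimension. Preprint.
- Rubinstein, I., Hopkins, S. B. (2025b). On the accuracy of Newton step and influence function data attributions. arXiv:2512.12572.
- Sur, P., Candès, E. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*.
- Tong, H., Zou, H., Ghosh, S., Maleki, A. (2026). Understanding what TRAK gets right and wrong: a theory of data attribution. arXiv:2602.01312.
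- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Zou, H., Auddy, A., Kwon, Y., Rahnama Rad, K., Maleki, A. (2025). Newfluence: boosting model interpretability and understanding in high dimensions. arXiv:2507.11895.

## Appendix A. Derivation of the scalar model

Let $\mathbf V$ have rows $\mathbf v_1^\top,\dots,\mathbf v_n^\top$. For $E\subset\{1,\dots,n\}$ with $|E|\le4$, let $\mathcal L_E$ omit the terms in $E$. Let $\boldsymbol\beta_E$ be its minimizer and put $\mathbf R_E=[\nabla^2\mathcal L_E(\boldsymbol\beta_E)]^{-1}$. Since $\mathcal L_E$ is $c\lambda$-strongly convex,
$$\|\mathbf R_E\|\le C/\lambda\prec1,\qquad \|\boldsymbol\beta_E\|\le C\sqrt n\,\|\mathbf V\|/\lambda .$$
We use the Gaussian bounds of Lemma C.1 throughout.

**Lemma A.1.** Let $i\notin E$, $E'=E\cup\{i\}$ and $g=\sigma(-\mathbf v_i^\top\boldsymbol\beta_E)$. Then
$$\boldsymbol\beta_E=\boldsymbol\beta_{E'}+g\mathbf R_{E'}\mathbf v_i+O_\prec(n^{-1/2}), \tag{2}$$
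$$\mathbf R_E=\mathbf R_{E'}-\frac{g(1-g)\mathbf R_{E'}\mathbf v_i\mathbf v_i^\top\mathbf R_{E'}}{1+g(1-g)\mathbf v_i^\top\mathbf R_{E'}\mathbf v_i}+O_\prec(n^{-1/2}). \tag{3}$$
In particular, $\|\boldsymbol\beta_E-\hat{\boldsymbol\beta}\|\prec1$ and $\|\mathbf R_E-\mathbf G^{-1}\|_F\prec1$ for $|E|\le4$.

*Proof.* Put $\mathbf d=g\mathbf R_{E'}\mathbf v_i$. Since $0<g<1$ and $\mathbf v_i$ is independent of the points outside $E'$,
$$\max_{j\notin E'}|\mathbf v_j^\top\mathbf d|+\|\mathbf d\|_\infty\prec n^{-1/2}.$$
The functions $\ell''$ and $r_k''$ are Lipschitz, so Taylor's theorem gives
$$\|\nabla\mathcal L_{E'}(\boldsymbol\beta_{E'}+\mathbf d)-g\mathbf v_i\|\le C\|\mathbf V\|\sqrt n\max_{j\notin E'}|\mathbf v_j^\top\mathbf d|^2+C\sqrt p\,\|\mathbf d\|_\infty^2\prec n^{-1/2}.$$
As $\nabla\mathcal L_{E'}(\boldsymbol\beta_E)=g\mathbf v_i$, strong convexity yields (2).

Hence every coordinate and every retained margin changes by $O_\prec(n^{-1/2})$ between $\boldsymbol\beta_{E'}$ and $\boldsymbol\beta_E$. Therefore
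$$\mathbf R_E^{-1}=\mathbf R_{E'}^{-1}+g(1-g)\mathbf v_i\mathbf v_i^\top+O_\prec(n^{-1/2}),$$
and the Sherman–Morrison formula gives (3). Iterating at most four times proves the last claim. ∎

Let $\omega$ be a median of $\hat\omega=\|\boldsymbol\Sigma^{1/2}\mathbf G^{-1}\boldsymbol\Sigma^{1/2}\|_F$, and put $s=(\mu^2+\nu^2)^{1/2}$.

**Lemma A.2.** The differences $\hat\alpha-\alpha$, $\hat\mu-\mu$, $\hat\nu-\nu$ and $\sqrt n(\hat\omega-\omega)$ are $O_\prec(n^{-1/2})$. Also,
$$\alpha\asymp1/\lambda,\qquad c\le\sqrt n\,\omega\le C/\lambda,\qquad s\le C\log(2+\alpha).$$

*Proof.* Take two matrices $\mathbf V,\mathbf V'$ of norm at most $C$, and let $\Delta=\|\mathbf V-\mathbf V'\|_F$. At $\hat{\boldsymbol\beta}$, the gradient of the second objective has norm at most $C(\sqrt n+\|\hat{\boldsymbol\beta}\|)\Delta$. We obtain successively
$$\|\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}'\|,\quad \|\mathbf V\hat{\boldsymbol\beta}-\mathbf V'\hat{\boldsymbol\beta}'\|,\quad \|\mathbf G-\mathbf G'\|_F\ \le\ C\lambda^{-2}\sqrt n\,\Delta .$$
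Inverting the Hessians costs another factor $C\lambda^{-2}$. By B1, the statistics $\hat\alpha,\hat\mu,\hat\nu,\sqrt n\hat\omega$ are therefore $C\lambda^{-4}$-Lipschitz on $\{\|\mathbf V\|\le C\}$. The complement of this set has exponentially small probability.

Each $\mathbf v_i$ has density $2\sigma(\mathbf v^\top\boldsymbol\beta^*)$ with respect to $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$. Since $\log\sigma$ is concave, the law of $\mathbf V$ is $cp$-strongly log-concave. Lemma C.2, applied to Lipschitz extensions of the four statistics, proves concentration.

W.h.p. $c\lambda\mathbf I\preceq\mathbf G\preceq C\mathbf I$. This places $\alpha$ and $\sqrt n\omega$ in $[c,C/\lambda]$. Together with the bound on $\|\hat{\boldsymbol\beta}\|$, it settles the case $\lambda\ge c$.

Now let $\gamma_0<1$. On $\ker\mathbf V$ the quadratic form of $\mathbf G$ is at most $C\lambda$. So at least $p-n$ eigenvalues of $\mathbf G$ are at most $C\lambda$, and $\alpha\ge c/\lambda$.

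W.h.p. there is a vector $\mathbf u$ with $\mathbf V\mathbf u=\mathbf 1$ and $\|\mathbf u\|\le C\sqrt n$. For $t=\log(2+1/\lambda)$,
$$c\lambda\|\hat{\boldsymbol\beta}\|^2\le\mathcal L(t\mathbf u)\le ne^{-t}+C\lambda t^2n .$$
Thus $s\le Ct$. ∎

Differentiating (1) gives
$$(\log a)'=\frac1{\alpha a+1/(1-a)},\qquad (\log b)'=\frac{(1-a)(1+\alpha a^2)}{(1+\alpha a(1-a))^2}. \tag{4}$$
Both expressions lie in $(0,1]$. Hence $a,b$ are increasing and $a,b,h$ are 1-Lipschitz. Since $a(0)\ge1/(4+\alpha)$,
$$a(u)\ge b(u)\ge(4+\alpha)^{-2}e^{-|u|}. \tag{5}$$

Define the scores
$$T_i=\frac{\mathbf v_0^\top(\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}_{/i})}{\omega},\qquad F_i=\frac{g_i\mathbf v_0^\top\mathbf G^{-1}\mathbf v_i}{\omega},\qquad M_i=\frac{F_i}{1-H_{ii}}.$$
Because $\ell$ is strictly decreasing, they induce exactly the rankings of $\mathcal I^{\rm True}$, $\mathcal I^{\rm IF}$ and $\mathcal I^{\rm New}$. Also put $U_i=-\mathbf v_i^\top\hat{\boldsymbol\beta}_{/i}$ and $Z_i=\mathbf v_0^\top\mathbf R_{\{i\}}\mathbf v_i/\omega$. Let $Z$ be a standard normal independent of $U$.

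**Lemma A.3.**

1. Up to errors $O_\prec(n^{-1/2})$, we have $T_i=M_i=a(U_i)Z_i$, $F_i=b(U_i)Z_i$ and $H_{ii}=h(U_i)$.
2. The four pairs $(U_i,Z_i)$, $1\le i\le4$, are within $O_\prec(n^{-1/2})$ of independent copies of $(U,Z)$.
3. We have $s\asymp\log(2+\alpha)$. The variable $U/s$ has density $q=\phi e^{\chi}$, where $\chi(0)=0$ and $|\chi'|\le\kappa$.

*Proof.* For Part 1, Lemmas A.1 and A.2 give $\mathbf v_i^\top\mathbf R_{\{i\}}\mathbf v_i=\alpha+O_\prec(n^{-1/2})$. Take $E=\emptyset$ and multiply (2) by $\mathbf v_i^\top$:
$$\alpha g_i=U_i+\mathbf v_i^\top\hat{\boldsymbol\beta}+O_\prec(n^{-1/2}). \tag{6}$$
Since $\mathbf v_i^\top\hat{\boldsymbol\beta}=-\log(g_i/(1-g_i))$, this gives $g_i=a(U_i)+O_\prec(n^{-1/2})$. By (3),
$$\mathbf G^{-1}\mathbf v_i=(1-h(U_i))\mathbf R_{\{i\}}\mathbf v_i+O_\prec(n^{-1/2}),$$
which gives the formula for $H_{ii}$.

Multiply this identity and (2) by $\mathbf v_0^\top/\omega$. The remainders are independent of $\mathbf v_0$, so they stay $O_\prec(n^{-1/2})$. As $Z_i\prec1$, the formulas for $F_i$ and $T_i$ follow. The formula for $M_i$ follows from $1-h\ge1/(1+\alpha)$.

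For Part 2, let $E=\{1,2,3,4\}$ and $\boldsymbol\xi_i=\boldsymbol\Sigma^{-1/2}\mathbf v_i$. For $i\in E$, the vectors $\mathbf v_i$ and $\mathbf v_0$ are independent of $\boldsymbol\beta_{\{i\}}-\boldsymbol\beta_E$ and $\mathbf R_{\{i\}}-\mathbf R_E$. By Lemma A.1, up to $O_\prec(n^{-1/2})$,
$$U_i=-\boldsymbol\xi_i^\top\boldsymbol\Sigma^{1/2}\boldsymbol\beta_E,\qquad Z_i=\boldsymbol\xi_i^\top\mathbf w,\qquad\text{where }\mathbf w=\boldsymbol\Sigma^{1/2}\mathbf R_E\mathbf v_0/\omega .$$
Lemmas A.1 and A.2 give $\boldsymbol\Sigma^{1/2}\boldsymbol\beta_E=\mu\mathbf e_1+\nu\mathbf e_2+O_\prec(n^{-1/2})$. Here $\mathbf e_2\perp\mathbf e_1$ is a unit vector determined by the training points outside $E$.

By the same lemmas and the randomness of $\mathbf v_0$, each of $\|\mathbf w\|^2-1$, $\mathbf w^\top\mathbf e_1$ and $\mathbf w^\top\mathbf e_2$ is $O_\prec(n^{-1/2})$. So $\mathbf w=\mathbf e_3+O_\prec(n^{-1/2})$, where $\mathbf e_1,\mathbf e_2,\mathbf e_3$ are orthonormal. This frame and both remainders are independent of $(\boldsymbol\xi_i)_{i\in E}$.

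The $\boldsymbol\xi_i$ are i.i.d., with density $2\sigma(\kappa\boldsymbol\xi^\top\mathbf e_1)$ relative to the standard Gaussian. Hence $(-\boldsymbol\xi_i^\top(\mu\mathbf e_1+\nu\mathbf e_2),\ \boldsymbol\xi_i^\top\mathbf e_3)$ are the required copies.

For Part 3, put $s'=s+n^{-1/4}$. W.h.p. $n^{-1}\|\mathbf V\hat{\boldsymbol\beta}\|^2\le Cs'^2$. By exchangeability, Part 2 and Markov's inequality, both $|\mathbf v_1^\top\hat{\boldsymbol\beta}|$ and $|U_1|$ are at most $Cs'$ with probability at least $1/2$. Then (6) forces the deterministic inequality
$$\alpha\,\sigma(-Cs')\le3Cs'.$$
Since $\alpha\ge c$, this implies $s\ge c\log(2+\alpha)$. Finally,
$$q(w)=2\phi(w)\,\mathbb E\,\sigma\big(\kappa(\nu Z-\mu w)/s\big).$$
The claims on $\chi$ follow from symmetry and $0<\sigma'<\sigma$. ∎

Put $\theta_n=sL/\alpha$. The last two lemmas give
$$\hat\theta/\theta_n\to1,\qquad \theta_n\asymp\lambda\log(2+1/\lambda)L. \tag{7}$$

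## Appendix B. Proofs of the main results

### B.1 Counting large scores

Fix $\epsilon\in(0,1/4)$ and let $\delta=n^{-1/2+\epsilon}$. Outside an event of probability $n^{-10}$, the approximations in Lemma A.3 hold with total error at most $\delta$.

Let $(S,f)$ denote either $(T,a)$ or $(F,b)$. Define
$$N_S(t)=\#\{i:S_i>t\},\qquad \Psi_S(t)=n\,\mathbb P(f(U)Z>t)=n\,\mathbb E\,\bar\Phi(t/f(U)).$$
Let $t_K$ solve $\Psi_S(t_K)=K$. Since $\Psi_S(f(0))\ge cn$, (5) shows that $t_K\ge n^{-o(1)}$ for $K\le\sqrt n$.

**Lemma B.1.** Let $t\ge n^{-o(1)}$ be deterministic and let $k$ be fixed.

1. $\mathbb EN_S(t)\le(1+o(1))\Psi_S(t)+o(1)$. If $\Psi_S(t)\ge1$, then
$$\mathbb P\big(|N_S(t)/\Psi_S(t)-1|>1/2\big)\le4/\Psi_S(t)+o(1).$$
2. For fixed $K\ge2k$, the $k$ largest $S_i$ lie in $(t_K,t_{1/K}]$ with probability at least $1-5/K-o(1)$.
3. Let $A_n$ be deterministic intervals such that $\mathbb P(U\notin A_n\mid f(U)Z>t_K)\to0$ for every fixed $K$. Then w.h.p. the top $k$ indices have $U_i$ within $\delta$ of $A_n$.
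4. The points $(w_i,\zeta_i):=(U_i/(sL),Z_i/L)$ satisfy $\max_i(w_i^2+\zeta_i^2)\le1+o_P(1)$.

*Proof.* The Mills ratio bounds give
$$z^2\le-\frac{d\log\bar\Phi(z)}{d\log z}\le z^2+1\qquad(z>0). \tag{8}$$
Apply this where $t/f(U)\le3L$, and use the Gaussian tail bound elsewhere. For $|x|\le4\delta$ we get
$$\Psi_S(t+x)=\Psi_S(t)\big(1+O(\delta L^2/t)\big)+O(n^{-7}). \tag{9}$$
By exchangeability and Lemma A.3,
$$\Psi_S(t+\delta)-n^{-9}\le\mathbb EN_S(t)\le\Psi_S(t-\delta)+n^{-9},$$
$$\mathbb E\,N_S(t)(N_S(t)-1)\le\Psi_S(t-\delta)^2+n^{-8}.$$
Chebyshev's inequality proves Part 1. Applying Part 1 at $t_K$ and $t_{1/K}$ proves Part 2.

The expected number of $i$ with $S_i>t_K$ and $\operatorname{dist}(U_i,A_n)>\delta$ is at most
$$K\,\mathbb P(U\notin A_n\mid f(U)Z>t_K)+\Psi_S(t_K-\delta)-K+o(1)=o(1).$$
Together with Part 2, this proves Part 3. Part 4 is a union bound using $q(w)\le\phi(w)e^{\kappa|w|}$. ∎

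We evaluate each rank by squeezing it between counts at two deterministic thresholds and applying Part 1. At exponents $0$ and $1$ we also use $1\le\mathrm{rank}\le n$.

Let $\Lambda$ be the log-density of $U$ conditional on $f(U)Z>t$. By (4), (8) and Lemma A.3, uniformly in $u$,
$$\Lambda'(u)=-\frac u{s^2}+\frac{t^2}{f(u)^2}(\log f)'(u)+O(1). \tag{10}$$
For $f=a$, the sum of the first two terms is decreasing in $u$.

### B.2 Tail exponents

Assume $\theta_n\to\theta$. First let $\theta<\infty$, so that $\alpha\to\infty$, and read $1/0=\infty$. By (1), the equation $a(sLw)=\theta_nx$ is equivalent to
$$w=x+\frac1{sL}\log\frac{\theta_nx}{1-\theta_nx}.$$
For fixed $x\in(0,1/\theta)$ the logarithm is $O(\log\alpha)=O(s)$, so $w=x+o(1)$. Monotonicity and $0<a<1$ now give, locally uniformly in $w$,
$$a(sLw)/\theta_n\to\min(w_+,1/\theta). \tag{11}$$
For $w>0$ we have $\alpha a(sLw)\to\infty$. Since $1/(\alpha b)=1/(\alpha a)+1-a$, it follows that
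$$\alpha b(sLw)\to1/(1-\theta w)_+\qquad(w>0). \tag{12}$$

Next let $0<\theta\le\infty$ and $w>1/\theta$. By (1), $\alpha(1-a(sLw))\le\alpha e^{-\alpha(\theta_nw-1)}\to0$. So both $a(sLw)$ and $b(sLw)$ tend to $1$. For $0<w<1/\theta$, (12) gives $b(sLw)\to0$.

Lemma C.3 turns these limits into the following formulas, for fixed $x>0$:
$$\Psi_T(\theta_nLx)=n^{1-I(x)+o(1)},\quad I(x)=\begin{cases}2x,&x\le\theta^{-2},\\ \theta^{-2}+\theta^2x^2,&x\ge\theta^{-2},\end{cases}\qquad(\theta<\infty), \tag{13}$$
$$\Psi_F(Lx/\alpha)=n^{1-J(x)+o(1)},\quad J(x)=\frac{x^2}{1+\theta^2x^2}\qquad(\theta<\infty), \tag{14}$$
$$\Psi_F(Lx)=n^{1-\theta^{-2}-x^2+o(1)}\qquad(0<\theta\le\infty). \tag{15}$$
Here $I$ and $J$ are the infima over $w>0$ of $w^2+x^2/\min(w,1/\theta)^2$ and $w^2+x^2(1-\theta w)_+^2$. When $\theta=\infty$, (15) also holds for $\Psi_T$. For $\theta\ge1$ we write $\zeta_*=\sqrt{1-\theta^{-2}}$.

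### B.3 Proof of Theorem 2.1, Part 1

Let $\theta\le\sqrt2$. By (13), $T_{i^*}/(\theta_nL)\to1/2$. The only point of the unit disc with $\min(w_+,1/\theta)\zeta\ge1/2$ is $(1/\sqrt2,1/\sqrt2)$. Thus (11), Lemma B.1(4) and compactness give
$$(w_{i^*},\zeta_{i^*})\to(1/\sqrt2,1/\sqrt2),\qquad a(U_{i^*})\to\theta/\sqrt2,\qquad \alpha a(U_{i^*})\to\infty. \tag{16}$$
If $\theta<\sqrt2$, this implies $h(U_{i^*})\to1$.

For $\theta\ge\sqrt2$ we need a finer scale. In this range Section B.2 gives $t_K/L\to\zeta_*$ for $S=T$, and so $T_{i^*}/L\to\zeta_*$. For $0<D<\alpha$, let
$$u(D)=\alpha-D+\log(\alpha/D-1).$$
This is the point at which $\alpha(1-a)=D$. Note that $u(D)-u(D')\ge D'-D$ when $D<D'$.

Suppose $\sqrt2\le\theta<\infty$. Then $t_K^2=(\theta^2-1+o(1))\alpha^2/s^2$. Also $\alpha/s^2\to\infty$, because $s\asymp\log\alpha$. For fixed $D$, equations (4) and (10) at $t=t_K$ give
$$\Lambda'(u(D))=\frac{\alpha}{s^2}\Big[(\theta^2-1)\frac D{1+D}-1+o(1)\Big].$$
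If the limiting bracket is positive, then $\Lambda'\to+\infty$ uniformly on $(-\infty,u(D)]$. If it is negative, then $\Lambda'\to-\infty$ uniformly on $[u(D),\infty)$. Lemmas C.4 and B.1(3) therefore yield
$$\alpha(1-a(U_{i^*}))\to1/(\theta^2-2),$$
where the limit is infinite at $\theta=\sqrt2$. In each case $a(U_{i^*})\to1$, using (16) at $\theta=\sqrt2$. Hence $h(U_{i^*})\to1/(\theta^2-1)$.

Suppose $\theta=\infty$, and fix a small $D>0$. Then $u(D)\le C_D\alpha$ and $(\log a)'(u(D))\ge c_D/\alpha$. On $(-\infty,u(D)]$,
$$\Lambda'\ge\frac\alpha{s^2}(c_D\theta_n^2-C_D)-O(1)\to\infty,$$
since $\alpha/s^2\ge c$. The same two lemmas give $\alpha(1-a(U_{i^*}))\to0$, so $h(U_{i^*})\to0$. In all cases, Lemma A.3(1) transfers the limit to $H_{i^*i^*}$. ∎

### B.4 Proof of Theorem 2.1, Part 2

If $\theta<\sqrt2$, then (12) and (16) give $\alpha F_{i^*}/L\to1/(\sqrt2-\theta)$. By (14), the rank exponent is
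$$1-\frac1{(\sqrt2-\theta)^2+\theta^2}=\rho_1(\theta).$$

If $\theta>\sqrt2$, put $H=1/(\theta^2-1)$. Part 1 gives $F_{i^*}/L\to(1-H)\zeta_*$. By (15), the exponent is
$$\zeta_*^2\big(1-(1-H)^2\big)=\frac{H(2-H)}{1+H}=\rho_1(\theta). \tag{17}$$

If $\theta=\sqrt2$, then $F_{i^*}/L\to0$ by Part 1, while $\alpha F_{i^*}/L\to\infty$ by (12), (16) and monotonicity. Letting $x\downarrow0$ in (15) gives the lower bound $1/2$ on the exponent. Letting $x\uparrow\infty$ in (14) gives the upper bound $1/2$. ∎

### B.5 Proof of Theorem 2.1, Part 3

First let $\theta<\infty$. We locate $(w_{j^*},\zeta_{j^*})$ by finding its only possible limit point $(w,\zeta)$ in the unit disc.

- If $\theta<1$, then (14) gives $\alpha F_{j^*}/L\to(1-\theta^2)^{-1/2}$. By (12) and monotonicity, $\theta w_++\sqrt{1-\theta^2}\,\zeta\ge1$. Cauchy–Schwarz forces $(w,\zeta)=(\theta,\sqrt{1-\theta^2})$.
- If $\theta=1$, then $J<1$ everywhere, so $\alpha F_{j^*}/L\to\infty$. By (12), $(w,\zeta)=(1,0)$.
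- If $\theta>1$, then (15) gives $F_{j^*}/L\to\zeta_*>0$. This requires $w\ge1/\theta$ and $\zeta\ge\zeta_*$, so $(w,\zeta)=(1/\theta,\zeta_*)$.

By (11), $T_{j^*}/(\theta_nL)\to x_\theta$, where $x_\theta=\theta\sqrt{1-\theta^2}$ for $\theta\le1$ and $x_\theta=\zeta_*/\theta$ for $\theta\ge1$. By (13), the exponent of the true rank is $1-I(x_\theta)=\rho_2(\theta)$. When $x_\theta=0$, let $x\downarrow0$ in (13).

The limit of $T_{i^*}/(\theta_nL)$ is $1/2$ for $\theta\le\sqrt2$ and $x_\theta$ for $\theta\ge\sqrt2$. Hence $T_{j^*}/T_{i^*}\to1-\rho_2(\theta)$.

If $\theta=\infty$, then $F_{j^*}/L\to1$ and $T_{i^*}/L\to1$. Since $a\ge b$, also $T_{j^*}/L\to1$. The rank exponent is then zero, by (15) for $\Psi_T$.

Finally, $\log|\ell'|$ is 1-Lipschitz and $\omega T_i\prec n^{-1/2}$. Thus $\mathcal I_i^{\rm True}=g_0\omega T_i(1+o_P(1))$ uniformly in $i$, which gives the ratio of influences. ∎

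### B.6 Proof of Corollary 2.2

The estimate of $\hat\theta$ is (7). Under the hypotheses of Part 1 it gives $\theta=0$, so Theorem 2.1 applies.

For Part 2, every subsequence has a further subsequence on which $\theta_n$ converges in $[0,\infty]$. It is therefore enough to maximize $\rho_1$. On $[0,\sqrt2]$ we have $\rho_1\le1/2$. The function of $H\in[0,1]$ in (17) is largest at $H=\sqrt3-1$, where it equals $4-2\sqrt3$.

For Part 3, the choices $\lambda=1/\log n$ and $\lambda=1$ give $\theta=0$ and $\theta=\infty$. Fix $\theta\in(0,\infty)$. The function $\lambda\mapsto\mathbb E\arctan\hat\theta$ is continuous, so for large $n$ it equals $\arctan\theta$ at some $\lambda_n\in[1/\log n,1]$. By (7) and bounded convergence, $\theta_n\to\theta$ along this sequence. ∎

### B.7 Proof of Theorem 2.3

Now $\alpha\asymp s\asymp1$. Since $\theta=\infty$, we have $t_K\sim L$ for both scores. Put
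$$m=\frac{\log\log n}{s^2},\qquad d=\log(1+\alpha),\qquad u_a=\alpha+\log\frac{L^2}m,\qquad u_b=u_a+d.$$
By (1), $1/a-1=e^{\alpha a-u}$ and $1/b-1=(1+\alpha a)(1/a-1)$. With (4), this gives, for $f\in\{a,b\}$ and $u\to\infty$,
$$\frac1{f(u)}-1=\frac m{L^2}e^{u_f-u}\big(1+O(e^{-u})\big),\qquad (\log f)'(u)\sim\frac m{L^2}e^{u_f-u}. \tag{18}$$

Take any deterministic $t\sim L$ and fix $\eta>0$. Note that $u_f/s^2\sim m$. Equation (10) gives three bounds:

- For $u\ge u_f+\eta$, we have $\Lambda'\le m(e^{-\eta}-1+o(1))$.
- For $u_f/2\le u\le u_f-\eta$, we have $\Lambda'\ge m(e^\eta-1+o(1))$.
- For $u\le u_f/2$, we have $(\log f)'\ge c(1-a)\ge c/L$, so $\Lambda'\ge cL-O(m)$.

By Lemma C.4, $U-u_f\to0$ conditionally on $f(U)Z>t$. Lemma B.1(3) then gives $U_{i^*}-u_a\to0$ and $U_{j^*}-u_b\to0$. The same concentration shows that
$$\Psi_S(t)\sim\frac ns\int_{u_f-1}^{u_f+1}q(u/s)\,\bar\Phi(t/f(u))\,du. \tag{19}$$

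Compare the two integrals by the shift $u\mapsto u+d$. For $|u-u_a|\le1$, (18) gives $a(u)/b(u+d)=1+O(m^2/L^4)$. By (8), the ratio of the normal tails tends to one. The ratio of the densities is $\exp(-ud/s^2+O(1))$. Hence
$$\Psi_F(t)=\Psi_T(t)\,e^{-(d+o(1))m}.$$

Let $\Psi_T(t_1)=1$ and set $t(x)=t_1(1+xm/L^2)$. For bounded $x$, (8) and (19) give
$$\Psi_T(t(x))=e^{-(x+o(1))m},\qquad \Psi_F(t(x))=e^{-(x+d+o(1))m}. \tag{20}$$
Therefore $T_{i^*}=t(o_P(1))$ and $F_{j^*}=t(-d+o_P(1))$.

By (18), the quantity $a/b-1=\alpha a(1-a)$ equals $(\alpha+o_P(1))m/L^2$ at $U_{i^*}$. At $U_{j^*}$ it equals $(\alpha/(1+\alpha)+o_P(1))m/L^2$. It follows that
$$F_{i^*}=t(-\alpha+o_P(1)),\qquad T_{j^*}=t\Big(-d+\frac\alpha{1+\alpha}+o_P(1)\Big).$$
Substitute these into (20) and use $e^m=(\log n)^{1/s^2}$. Lemma A.2 allows us to replace $\alpha,s$ by $\hat\alpha,\hat s$, which proves both formulas. The exponents are bounded away from zero because $\alpha\asymp s\asymp1$.

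By Lemma B.1(2) and (3), the argument applies to each of the $k$ truly most influential points. All their IF ranks diverge, which proves disjointness. ∎

### B.8 Proof of Theorem 2.4

*Part 1.* Since $s=o(\log n)$, (5) gives $a(U)\ge b(U)\ge n^{-o_P(1)}$. So two independent copies of $f(U)Z$ lie within $2\delta$ of each other with probability $o(1)$. Lemma A.3, applied to two indices and then to four, gives the limiting mean of $\tau$ and shows that its variance vanishes. With $(U',Z'')$ an independent copy of $(U,Z)$,
$$\tau=\mathbb E\big[\operatorname{sgn}(a(U)Z-a(U')Z'')\,\operatorname{sgn}(b(U)Z-b(U')Z'')\big]+o_P(1).$$
Given $U,U'$, rotational invariance shows that the signs differ with probability $\vartheta/\pi$. Here $\vartheta$ is the absolute difference of arctangents in the theorem. This proves the formula.

For the bound, assume $U\ge U'$ by symmetry, and put $\bar h=\max(h(U),h(U'))$. Both ratios in $\vartheta$ are at least one, and they differ by a factor at most $1/(1-\bar h)$. Concavity of $x\mapsto\arctan e^x$ on $[0,\infty)$ gives
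$$\vartheta\le\arctan\frac1{1-\bar h}-\frac\pi4=\frac\pi4-\arctan(1-\bar h)\le\frac\pi4\bar h .$$
Thus $\frac2\pi\mathbb E\vartheta\le\frac12\mathbb E\bar h\le\min\{1/2,\mathbb Eh(U)\}$. By Lemma A.3 and a second moment bound, $\mathrm{df}/n=\mathbb Eh(U)+o_P(1)$.

*Part 2.* Let $k=\lfloor n^{1/4-\epsilon}\rfloor$, and take $t=t_{2k}$ for $S=T$. By Lemma B.1(1), w.h.p. at least $k$ scores exceed $t$. The expected number of pairs $i\ne j$ with $T_i>t$ and $|T_i-T_j|\le2\delta$ is at most
$$\Psi_T(t-\delta)\sup_{t'\ge t-\delta}\big[\Psi_T(t'-4\delta)-\Psi_T(t'+4\delta)\big]+o(1).$$
By (9), this is $O(k^2\delta L^2/t)+o(1)=o(1)$. So w.h.p. each of the top $k$ scores is more than $2\delta$ from every other score. Since $\max_i|M_i-T_i|\le\delta$ w.h.p., their positions are unchanged. ∎

## Appendix C. Auxiliary Lemmata

The first two lemmas are standard (Vershynin, 2018; Ledoux, 2001). The first consists of Gaussian tail, Hanson–Wright and singular value bounds. They apply here because $\mathbf v_i=\pm\mathbf x_i$.

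**Lemma C.1.** If $\mathbf u$ and $\mathbf A$ are independent of $(y_i,\mathbf x_i)$, then
$$\mathbf v_i^\top\mathbf u\prec\frac{\|\mathbf u\|}{\sqrt n},\qquad \mathbf A\mathbf v_i\prec\frac{\|\mathbf A\|_F}{\sqrt n},\qquad \mathbf v_i^\top\mathbf A\mathbf v_i-\operatorname{tr}(\boldsymbol\Sigma\mathbf A)\prec\frac{\|\mathbf A\|_F}n .$$
With probability at least $1-Ce^{-cn}$, we have $\|\mathbf V\|\le C$ and, if $\gamma_0<1$, also $\mathbf V\mathbf V^\top\succeq c\mathbf I$.

**Lemma C.2.** If $\mathbf X$ has density $e^{-Q}$ with $\nabla^2Q\succeq K\mathbf I$, and $f$ is 1-Lipschitz, then
$$\mathbb P\big(|f(\mathbf X)-\operatorname{med}f(\mathbf X)|>t\big)\le2e^{-cKt^2}.$$

**Lemma C.3.** Let $f_n:\mathbb R\to(0,\infty)$ be nondecreasing. Suppose they converge on $(0,\infty)$, except possibly at one point, to a nondecreasing $f$ with values in $[0,\infty]$ that is not identically zero. Then for $x>0$,
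$$\mathbb P\big(f_n(U/(sL))Z>Lx\big)=n^{-\inf_{w>0}\{w^2+x^2/f(w)^2\}+o(1)}.$$

*Proof.* By Lemma A.3(3), $\mathbb P(U>sLw)=n^{-w^2+o(1)}$ for $w>0$. The probability in question is at least $\mathbb P(U>sLw)\,\bar\Phi(Lx/f_n(w))$. Optimizing over points of convergence gives the lower bound; the exceptional point can be approached from the right.

For points of convergence $0<w_1<\dots<w_K$, the probability is at most
$$\bar\Phi\Big(\frac{Lx}{f_n(w_1)}\Big)+\sum_{j<K}\mathbb P(U>sLw_j)\,\bar\Phi\Big(\frac{Lx}{f_n(w_{j+1})}\Big)+\mathbb P(U>sLw_K).$$
Take $w_K$ large, let $n\to\infty$, and then let $w_1$ and the mesh tend to zero. ∎

**Lemma C.4.** Let $X$ have density $e^\Lambda$, and let $x,K>0$. If $\Lambda'\ge K$ on $(-\infty,u]$, then $\mathbb P(X\le u-x)\le e^{-Kx}$. If $\Lambda'\le-K$ on $[u,\infty)$, then $\mathbb P(X\ge u+x)\le e^{-Kx}$.

*Proof.* We have $\int_{-\infty}^ue^{\Lambda(v-x)}dv\le e^{-Kx}\int_{-\infty}^ue^{\Lambda(v)}dv\le e^{-Kx}$. The second claim is symmetric. ∎
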